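# THE CONVERGENCE FACTOR AND THE OPTIMAL PARAMETER OF BLOCK TRIANGULAR AND SKEW-HERMITIAN SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive-definite and skew-Hermitian splitting (PSS) iteration converges for every positive parameter, but its general theory bounds the convergence factor only from above. We prove a lower bound for the spectral radius itself. Let $A=P+S$ be the splitting of a matrix of order $n$, let $H$ be the Hermitian part of $A$, with condition number $\kappa$, and put $\nu=\|H^{-1/2}\|\,\|PH^{-1/2}\|$. Assume that the skew-Hermitian part of $A$ is bounded relative to $H$ in the Macaev norm, and that $\nu$ exceeds a constant multiple of $\sqrt\kappa\,(1+\log n)$. Then the two bounds agree up to constants for every parameter, and the least asymptotic number of steps per digit is of order $\nu$. For the block triangular splitting with $m$ Hermitian diagonal blocks, the worst case is of order $\kappa\log m$ as $m,\kappa\to\infty$, against $\sqrt\kappa$ for the Hermitian splitting. For coercive difference approximations of convection-diffusion equations with bounded velocity, the triangular splitting in natural order needs of order $h^{-1}$ steps for Lipschitz coefficients and $h^{-3/2}$ for a planar jump. For independent, bounded, continuously distributed random coefficients it needs of order $h^{-2}$ steps in every ordering, with high probability. For red-black and random orderings with constant diffusion we find the exact limit of the optimal parameter. An explicit node-dependent shift restores the order $h^{-1}$ across the jump.

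**Key words.** positive-definite matrix, triangular splitting, skew-Hermitian matrix, spectral radius, optimal parameter, ordering

**AMS subject classifications.** 65F10, 15A42, 65N22

## 1. Introduction

Consider the linear system $Ax=b$, where $A\in\mathbb C^{n\times n}$ is positive definite, meaning that $H=\operatorname{Re}A=\frac12(A+A^*)$ is Hermitian positive definite. Let

$$A=P+S,\qquad S^*=-S,$$

so that $\operatorname{Re}P=H$. Bai, Golub, Lu, and Yin [3] introduced the PSS iteration

$$\begin{cases}(\alpha I+P)x^{(k+1/2)}=(\alpha I-S)x^{(k)}+b,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-P)x^{(k+1/2)}+b,\end{cases}\qquad\alpha>0.\tag{1}$$

For $P=H$ it is the Hermitian and skew-Hermitian splitting (HSS) iteration [4]. Its iteration matrix is

$$M(\alpha)=(\alpha I+S)^{-1}V(\alpha)(\alpha I-S),\qquad V(\alpha)=(\alpha I-P)(\alpha I+P)^{-1},$$

and [3, Theorem 2.3] gives $\rho(M(\alpha))\le\|V(\alpha)\|<1$. The purpose of allowing $P\ne H$ is that $P$ can be made block triangular (BTSS) or triangular (TSS), so that the first half-step is a substitution.

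Two questions are left open in [3]: how to choose $\alpha$, and how to choose the splitting. Neither can be settled by an upper bound alone. That paper also states that $\|V(\alpha)\|$ depends only on the spectrum of $P$. This is correct for normal $P$, but it fails for triangular $P$, and we shall see that the difference can square the number of iterations.

We measure speed by

$$N(\alpha)=\frac{1+\rho(M(\alpha))}{1-\rho(M(\alpha))},\qquad N_{\rm opt}=N(\alpha_{\rm opt})=\min_{\alpha>0}N(\alpha).$$

The minimum exists because $|\det M(\alpha)|\to1$ as $\alpha\to0$ or $\infty$. Asymptotically, reducing the error by a factor $e$ takes between $(N-1)/2$ and $N/2$ steps. Let $\mu$ and $\Lambda$ be the smallest and largest eigenvalues of $H$, and let $\kappa=\Lambda/\mu$. For HSS, $N_{\rm opt}\le\sqrt\kappa$ [4].

Our main result, Theorem 2.5, compares $N(\alpha)$ with the largest eigenvalue of a Hermitian pencil,

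$$\Phi(\alpha)=\max_{y\ne0}\frac{\alpha\|y\|^2+\alpha^{-1}\|Py\|^2}{y^*Hy}.$$

Up to an explicit correction term, the two are equal for Hermitian $A$ and comparable for general $A$. The constants depend only on

$$\chi(A)=\|H^{-1/2}(A-H)H^{-1/2}\|_\omega,\qquad\text{where}\quad \|X\|_\omega=\sum_j\frac{s_j(X)}{2j-1}$$

is the Macaev norm and $s_1\ge s_2\ge\cdots$ are the singular values. For the convection-diffusion problems considered below, $\chi(A)$ stays bounded under mesh refinement. The proof writes $M(\alpha)$ as the Cayley transform of a single positive-definite matrix. It then shows that the spectral radius of a positive-definite matrix $T$ is comparable with its norm, in every dimension, when $\chi(T)$ is bounded.

The earlier determinations of the true convergence factor that we know of concern HSS for problems that reduce to small blocks [2, 5]. The quantity $\Phi$ is classical in another setting: by Proposition 3.1, it governs symmetric successive overrelaxation (SSOR) for $H$. Our formula for its minimizer corresponds to that of Habetler and Wachspress [12] and involves Gustafson's operator angle [11]. Upper estimates for smooth coefficients [17] and the use of local parameters [1] also come from SSOR theory. The effect of orderings on incomplete factorizations was studied in [8, 9], and Oswald [16] showed that triangular truncation puts a logarithm into the worst case of SOR. What is new here is the lower bound for the spectral radius of $M(\alpha)$, which has no evident self-adjoint structure, together with its consequences.

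Section 2 proves the main theorem. Section 3 treats block triangular splittings, and section 4 treats convection-diffusion equations. Section 5 compares the results with the experiments in [3], and section 6 states their limits.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\operatorname{Im}X=(X-X^*)/(2i)$, and $\ell_n=\|I\|_\omega\le1+\log n$. We write $f\asymp g$ for two-sided bounds with constants. Standard facts on majorization and unitarily invariant norms are taken from [6].

## 2. The convergence factor of the PSS iteration

Put

$$\nu=\|H^{-1/2}\|\,\|PH^{-1/2}\|,\qquad\text{so that}\quad \mu\nu^2=\|PH^{-1/2}\|^2 .$$

Testing with an eigenvector of $H$ for $\Lambda$ gives $\mu\nu^2\ge\Lambda$, that is, $\nu\ge\sqrt\kappa$. Clearly

$$\max\Big\{\frac\alpha\mu,\frac{\mu\nu^2}\alpha\Big\}\le\Phi(\alpha)\le\frac\alpha\mu+\frac{\mu\nu^2}\alpha .\tag{2}$$

We need four lemmas. The first evaluates the known upper bound.

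**Lemma 2.1.** *We have $4/(1-\|V(\alpha)\|^2)=\Phi(\alpha)+2$ and $N(\alpha)\le\Phi(\alpha)$. In particular, $N(\mu\nu)\le2\nu$. If $y_\star$ maximizes $\|y\|\,\|Py\|/(y^*Hy)$, then the unique minimizer of $\|V(\alpha)\|$ is $\widehat\alpha=\|Py_\star\|/\|y_\star\|$, and*

$$\Phi(\alpha)\ge\tfrac12\Big(\frac{\alpha}{\widehat\alpha}+\frac{\widehat\alpha}\alpha\Big)\Phi(\widehat\alpha).\tag{3}$$

*Proof.* For $x=(\alpha I+P)y$,

$$\|x\|^2-\|V(\alpha)x\|^2=4\alpha\,y^*Hy,\qquad \|x\|^2=\alpha^2\|y\|^2+2\alpha\,y^*Hy+\|Py\|^2 .$$

This gives the identity. With $\rho=\rho(M(\alpha))\le\|V(\alpha)\|$ we have $N+N^{-1}+2=4/(1-\rho^2)$, and hence $N\le\Phi$.

Let $f_y(\alpha)$ be the quotient in the definition of $\Phi$, and let $\widehat\alpha$ be any minimizer of $\Phi$. The unit vectors that maximize $f_y(\widehat\alpha)$ form the unit sphere of a complex subspace, which is connected. The one-sided derivatives of $\Phi$ at $\widehat\alpha$ are the extreme values of $f_y'(\widehat\alpha)$ on this sphere. So $f_y'(\widehat\alpha)=0$ for one such $y$, and

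$$\Phi(\widehat\alpha)=\frac{2\|y\|\,\|Py\|}{y^*Hy}\le\min_\alpha f_{y_\star}(\alpha)\le f_{y_\star}(\widehat\alpha)\le\Phi(\widehat\alpha).$$

Equality holds throughout, which identifies $\widehat\alpha$. Inequality (3) is $\Phi\ge f_{y_\star}$. □

For the lower bound, define

$$T_0=(\alpha I+S)A^{-1}(\alpha I+S)^*,\qquad T=T_0+S,\qquad\beta=\|(\alpha I+S)H^{-1/2}\|^2 .$$

Also let $\widetilde M=(\alpha I+S)M(\alpha)(\alpha I+S)^{-1}$. This is $V(\alpha)$ times a unitary matrix, so it is a contraction.

**Lemma 2.2.** *Let $\theta=(1+\chi(A)^2)^{1/2}$. Then*

$$\widetilde M=(T-\alpha I)(T+\alpha I)^{-1},\qquad \operatorname{Re}T\succeq\theta^{-2}(\alpha I+S)H^{-1}(\alpha I+S)^* .\tag{4}$$

*Consequently,*

$$\alpha N(\alpha)\ge\rho(T),\qquad\|\widetilde M^k\|\ge1-2\alpha k\theta^2/\beta\quad(k\ge0).\tag{5}$$

*Proof.* From (1), $I-\widetilde M=2\alpha(\alpha I+P)^{-1}A(\alpha I+S)^{-1}$. Since $\alpha I+P=(\alpha I+S)^*+A$,

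$$2\alpha(I-\widetilde M)^{-1}=(\alpha I+S)A^{-1}(\alpha I+P)=T+\alpha I .$$

Write $A=H^{1/2}(I+J)H^{1/2}$, where $J^*=-J$ and $\|J\|\le\chi(A)$. Then

$$\operatorname{Re}A^{-1}=H^{-1/2}(I+J^*J)^{-1}H^{-1/2}\succeq\theta^{-2}H^{-1},$$

which completes the proof of (4).

The eigenvalues of $T$ are $\alpha(1+\lambda)/(1-\lambda)$, where $\lambda$ is an eigenvalue of $M(\alpha)$. This gives the first part of (5). By (4), $\|T+\alpha I\|\ge\beta/\theta^2$, so some unit vector $z$ satisfies $\|z-\widetilde Mz\|\le2\alpha\theta^2/\beta$. Finally, $\|z-\widetilde M^kz\|\le k\|z-\widetilde Mz\|$. □

The matrix $T$ thus has a large norm whenever $\beta$ is large. We must show that it also has a large eigenvalue. We use Macaev's theorem [10, Chapter III, section 4]: *there is an absolute constant $c_0$ such that every nilpotent matrix $X$ satisfies $\|\operatorname{Re}X\|\le c_0\|\operatorname{Im}X\|_\omega$.* The following consequence is a variant of a result of Kahan [13].

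**Lemma 2.3.** *Every square matrix $Y$ has an eigenvalue with real part at least $\lambda_{\max}(\operatorname{Re}Y)-2c_0\|\operatorname{Im}Y\|_\omega$.*

*Proof.* Take $Y=D+X$ in Schur form, with $D$ diagonal and $X$ strictly triangular. The matrix $\operatorname{Im}X$ is $\operatorname{Im}Y$ minus its diagonal, so $\|\operatorname{Im}X\|_\omega\le2\|\operatorname{Im}Y\|_\omega$. Now apply Macaev's theorem to $\operatorname{Re}X=\operatorname{Re}Y-\operatorname{Re}D$. □

This additive estimate is useless when the imaginary part is as large as the real part. We therefore apply it to a logarithm. The result is a quantitative matrix counterpart of the Keldysh–Macaev completeness theorems for weakly perturbed self-adjoint operators.

**Lemma 2.4.** *If $X$ is positive definite and $\chi=\chi(X)$, then*

$$\rho(X)\ge e^{-c_0(2\chi+\chi^2)}\,\|X\| .$$

*Proof.* Write $X=R^{1/2}(I+iW)R^{1/2}$, with $R=\operatorname{Re}X$ and $W$ Hermitian, so that $\|W\|_\omega=\chi$. The principal logarithm of $X$ is

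$$Y=\int_0^\infty\big[(1+t)^{-1}I-(tI+X)^{-1}\big]\,dt .$$

Put $G_t=R^{1/2}(tI+R)^{-1/2}$ and $W_t=G_tWG_t$. Then $tI+X=(tI+R)^{1/2}(I+iW_t)(tI+R)^{1/2}$, and so

$$\operatorname{Im}Y=\int_0^\infty(tI+R)^{-1/2}\,W_t(I+W_t^2)^{-1}\,(tI+R)^{-1/2}\,dt .$$

For real $w$ we have $|w/(1+w^2)-w|\le w^2/2$. Since $G_t^2\preceq I$, it follows that

$$\pm W_t(I+W_t^2)^{-1}\preceq\pm W_t+\tfrac12W_t^2\preceq G_tFG_t,\qquad F=|W|+\tfrac12W^2 .$$

Hence $\pm\operatorname{Im}Y\preceq\Psi(F)$, where

$$\Psi(F)=\int_0^\infty R^{1/2}(tI+R)^{-1}\,F\,(tI+R)^{-1}R^{1/2}\,dt .$$

Because $\int_0^\infty R(tI+R)^{-2}dt=I$, the positive map $\Psi$ preserves the identity and the trace. The eigenvalues of $\Psi(F)$ are therefore majorized by those of $F$. Testing $\pm\operatorname{Im}Y\preceq\Psi(F)$ on an orthonormal eigenbasis of $\operatorname{Im}Y$ shows that the singular values of $\operatorname{Im}Y$ are weakly majorized by those of $\Psi(F)$. Thus

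$$\|\operatorname{Im}Y\|_\omega\le\|F\|_\omega\le\chi+\tfrac12\chi^2 .$$

Lemma 2.3 now gives $\log\rho(X)\ge\lambda_{\max}(\operatorname{Re}Y)-c_0(2\chi+\chi^2)$. It remains to use $\|X\|=\|e^Y\|\le e^{\lambda_{\max}(\operatorname{Re}Y)}$. □

**Theorem 2.5.** *For each $\chi\ge0$ there are constants $c,C>0$ with the following property. Let $A\in\mathbb C^{n\times n}$ be positive definite with $\chi(A)\le\chi$, and let $A=P+S$ with $S$ skew-Hermitian. Then, for all $\alpha>0$,*

$$\big(c-C\ell_n\varepsilon(\alpha)\big)\,\Phi(\alpha)\le N(\alpha)\le\Phi(\alpha),\qquad \varepsilon(\alpha)=\Big(\frac{\Lambda}{\alpha\Phi(\alpha)}\Big)^{1/2}\le\frac{\sqrt\kappa}\nu .\tag{6}$$

*For Hermitian $A$ one can take $c=1$.*

*Proof.* The upper bound is in Lemma 2.1, and the bound on $\varepsilon=\varepsilon(\alpha)$ follows from (2). In particular, $\varepsilon\le1$.

The number $\chi(A)$ depends only on the eigenvalues of the pencil $(A-H,H)$, so it is invariant under congruence. The matrix $T_0$ is congruent to $A^{-1}=A^{-1}A^*A^{-*}$, and hence to $A^*$. Thus $\chi(T_0)=\chi(A^{-1})=\chi(A)$.

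Put $t=\ell_n\|S\|$, $R_0=\operatorname{Re}T_0$, and $R=R_0+tI=\operatorname{Re}(T+tI)$. We have $\|R_0^{1/2}R^{-1/2}\|\le1$ and $\|R^{-1/2}SR^{-1/2}\|_\omega\le1$, so $\chi(T+tI)\le\chi+1$. By (4), $\|T+tI\|\ge\beta/\theta^2$. Lemma 2.4 therefore gives

$$\alpha N(\alpha)\ge\rho(T)\ge\rho(T+tI)-t\ge c\beta-\ell_n\|S\|,\tag{7}$$

where $c>0$ depends only on $\chi$. If $A$ is Hermitian, then $\lambda_{\max}(\operatorname{Re}T)=\beta$ and $i\operatorname{Im}T=S$, and Lemma 2.3 gives instead

$$\alpha N(\alpha)\ge\beta-2c_0\ell_n\|S\|.\tag{8}$$

Next we compare $\beta$ with $\alpha\Phi$. We have

$$\sqrt{\alpha\Phi}=\left\|\begin{bmatrix}\alpha I\\P\end{bmatrix}H^{-1/2}\right\|,\qquad \sqrt\beta=\left\|\begin{bmatrix}\alpha I\\-S\end{bmatrix}H^{-1/2}\right\| .$$

These numbers differ by at most $\|AH^{-1/2}\|\le\theta\sqrt\Lambda=\theta\varepsilon\sqrt{\alpha\Phi}$. Therefore

$$\beta\ge(1-2\theta\varepsilon)\alpha\Phi,\qquad\|S\|\le\sqrt{\Lambda\beta}\le(1+\theta)\varepsilon\,\alpha\Phi .$$

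Substituting these into (7) or (8) proves (6). □

Combining (2), (3), and (6) gives the following answer to the parameter question.

**Corollary 2.6.** (a) *There is $C_1=C_1(\chi)$ such that, if $\chi(A)\le\chi$ and $\nu\ge C_1\ell_n\sqrt\kappa$, then*

$$N(\alpha)\asymp\frac\alpha\mu+\frac{\mu\nu^2}\alpha\quad\text{for all }\alpha>0,\qquad N_{\rm opt}\asymp\nu,\qquad\alpha_{\rm opt}\asymp\mu\nu .$$

*The constants depend only on $\chi$.*

(b) *Along any sequence of Hermitian problems with $\nu/(\ell_n\sqrt\kappa)\to\infty$, we have $N(\alpha)/\Phi(\alpha)\to1$ uniformly in $\alpha$, and $\alpha_{\rm opt}/\widehat\alpha\to1$.*

The correction term in (6) cannot be omitted for general splittings. Take $A=\operatorname{diag}(1,\kappa)$, $S=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, and $\alpha=1$. As $\kappa\to\infty$, $T\to\begin{bmatrix}1&0\\-2&1\end{bmatrix}$. Hence $N(1)\to1$, although $\Phi(1)\ge\kappa$.

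## 3. Block triangular splittings

Partition $H$ into $m\times m$ blocks, and write $H=D_H+L_H+L_H^*$ with $D_H$ block diagonal and $L_H$ strictly block lower triangular. From now on,

$$P=D_H+2L_H=H+K,\qquad K=L_H-L_H^*,\qquad S=A-P.\tag{9}$$

This is the splitting $T_3+S_3$ of [3]. It equals $T_1+S_1$ when the diagonal blocks of $A$ are Hermitian, and TSS is the case of $1\times1$ blocks. Note that $\Phi$ and $\nu$ now depend only on $H$ and the partition.

**Proposition 3.1.** *Suppose that $D_H=I$. Then $\|V(\alpha)\|$ equals the $H$-norm of the block SOR iteration matrix for $H$ with relaxation factor $2/(1+\alpha)$.*

*Proof.* With $E=\alpha I+P$, that matrix is $\mathcal L=I-2E^{-1}H$. Since $E+E^*-2H=2\alpha I$,

$$H-\mathcal L^*H\mathcal L=4\alpha HE^{-*}E^{-1}H .$$

Hence $1-\|\mathcal L\|_H^2=4\alpha/\|E^*H^{-1/2}\|^2$. By Lemma 2.1 applied to $P^*$, this equals $1-\|V(\alpha)^*\|^2$. □

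So when $D_H=I$ and Corollary 2.6(b) applies, a BTSS step is asymptotically no more effective than one SOR sweep, which needs no skew-Hermitian solve.

For TSS, the assumption on $\nu$ in Corollary 2.6 can be dropped at a modest cost.

**Corollary 3.2.** *For TSS, let $D_{\min}$ be the least diagonal entry of $H$. If $\chi(A)\le\chi$, then for every $\alpha>0$,*

$$N(\alpha)\ge\frac{D_{\min}}\alpha,\qquad N(\alpha)\le\Phi(\alpha)\le C(\chi)\,\ell_n^2\,\frac{\Lambda}{D_{\min}}\,N(\alpha).$$

*Proof.* We have $\rho(M(\alpha))^n\ge|\det M(\alpha)|=\prod_i|\alpha-H_{ii}|/(\alpha+H_{ii})$. This gives the first inequality for $\alpha\le D_{\min}$, and for larger $\alpha$ it is trivial. By (6) and the arithmetic-geometric mean inequality, $N\ge\frac c2\Phi-C'\ell_n^2\Lambda/\alpha$. The two estimates together give the last inequality. □

We next determine how slow and how fast BTSS can be.

**Theorem 3.3.** *Consider the splitting (9) with $m\ge2$ blocks.*

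(a) *Every positive-definite $A$ satisfies $N_{\rm opt}\le\kappa\,(\frac2\pi\log m+C)$, where $C$ is absolute.*

(b) *There are Hermitian positive-definite matrices of order $m$, with constant diagonal and condition number $\kappa$, for which TSS has $N_{\rm opt}=(\frac2\pi+o(1))\,\kappa\log m$ as $m,\kappa\to\infty$.*

(c) *Suppose that $D_H=I$. Then $\nu\ge1/(\sqrt2\,m\mu)$. If also $\chi(A)\le\chi$ and $\sqrt2\,C_1\ell_n\,m\sqrt{\mu\Lambda}\le1$, then $N_{\rm opt}\ge c(\chi)/(m\mu)$.*

(d) *For every $\mu\in(0,1)$ there is a real symmetric matrix of order $m$, with unit diagonal, least eigenvalue $\mu$, and $\Lambda<2$, for which TSS has $N_{\rm opt}\le C\big(\mu^{-1/2}+1/(m\mu)\big)$.*

*Proof.* (a) We use the expansion underlying Mathias's estimate for triangular truncation [14]. Let $z_k=e^{i\pi(2k-1)/m}$. Discrete Fourier inversion gives

$$\operatorname{sgn}(r)=\sum_{k=1}^m\gamma_kz_k^r\quad(|r|<m),\qquad|\gamma_k|=\frac1m\Big|\cot\frac{(2k-1)\pi}{2m}\Big|,$$

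and $\sum_k|\gamma_k|=\frac2\pi\log m+O(1)$. Let $Z_k$ be the unitary matrix whose $j$th diagonal block is $z_k^jI$. Then

$$K=\sum_k\gamma_kZ_k\big(H-\tfrac12\Lambda I\big)Z_k^* .$$

Thus $\nu\le\|P\|/\mu\le\kappa(\frac1\pi\log m+O(1))$, and $N_{\rm opt}\le2\nu$ by Lemma 2.1.

(b) Let $A=H=I+(\kappa-1)G$, where $G$ is the circulant orthogonal projector with entries

$$G_{jl}=\frac1m\sum_{1\le k<m/2}e^{2\pi ik(j-l)/m}.$$

The constant unit vector $y$ satisfies $Hy=y$. If $z^m=1$ and $z\neq 1$, then $\sum_{r=0}^{m-1}(m-r)z^r=m/(1-z)$. Hence

$$\|Py\|\ge|y^*Ky|=\frac{\kappa-1}m\sum_{1\le k<m/2}\cot\frac{\pi k}m=(\kappa-1)\Big(\frac{\log m}\pi+O(1)\Big).$$

Now $\Phi(\alpha)\ge2\|Py\|$ and $\nu\ge\|Py\|$, so $\ell_m\varepsilon(\alpha)=O(\kappa^{-1/2})$. The Hermitian case of Theorem 2.5 gives the lower bound, and (a) gives the upper bound.

(c) The matrix $P^{-1}$ is block lower triangular with identity diagonal blocks, and its Hermitian part is positive definite. Its other blocks therefore have norm at most 2, and so $\|P^{-1}\|^2\le m+2m(m-1)\le2m^2$. Testing with an eigenvector of $H$ for $\mu$ gives $\nu\ge1/(\mu\|P^{-1}\|)$. Corollary 2.6(a) then gives the second assertion.

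(d) Let $E$ be the lower shift of order $m$, and put $\tau=(1-\mu)/\cos\frac\pi{m+1}$ and $A=I-\frac\tau2(E+E^T)$. Then $P=I-\tau E$, and

$$P^*P\preceq2H+(\tau^2-1)I\preceq2H+\tan^2\tfrac\pi{m+1}\,I .$$

Hence $\nu^2\le2/\mu+\mu^{-2}\tan^2\frac\pi{m+1}$, and Lemma 2.1 applies. □

In (b), $P$ has a single eigenvalue, yet no parameter gives fast convergence. Part (c) covers the two-by-two block systems of [3, section 4]. If they are scaled so that $D_H=I$, with $\chi(A)$ bounded and $\kappa\ge C\ell_n^2$, then $N_{\rm opt}\asymp\kappa$ for every such system.

## 4. Applications to convection-diffusion equations

Take the uniform grid of width $h$ in $(0,1)^d$, $d\ge2$, and extend grid vectors by zero to the boundary. Let

$$(Ay)_i=\sum_{j\sim i}(a_{ij}+hc_{ij})(y_i-y_j),\qquad0<a_{ij}=a_{ji}\le\bar a,\quad c_{ij}\in[-\bar c,\bar c],$$

where $j$ runs over the $2d$ neighbors of $i$. This includes the central and upwind discretizations of $-\nabla\cdot(a\nabla u)+v\cdot\nabla u$ with bounded $v$, multiplied by $h^2$. A coefficient function $a$ is sampled at edge midpoints.

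Let $H_0$ be the matrix obtained for $a_{ij}=1$ and $c_{ij}=0$. **Throughout this section we assume coercivity:** $H\succeq\gamma H_0$ for a fixed $\gamma>0$. Constants may depend on $d,\bar a,\bar c,\gamma$, and $h$ is small.

Fix any ordered partition of the interior nodes into blocks, and use the splitting (9). Put $\epsilon_{ij}=1$, $0$, or $-1$ according as the block of $j$ follows, equals, or precedes that of $i$. Define the *imbalance* of node $i$ by

$$\delta_i=\sum_{j\sim i}\epsilon_{ij}a_{ij},$$

except that $\delta_i=0$ if $i$ has a neighbor on the boundary. Let

$$\Delta=\operatorname{diag}(\delta_i),\qquad\Gamma_r=\max_{y\ne0}\frac{\sum_i|\delta_i|^r|y_i|^2}{y^*H_0y}\quad(r=1,2).$$

**Lemma 4.1.** *We have $H\preceq CH_0$, $\mu\asymp h^2$, $\Lambda\asymp1$, and $s_j(A^{-1})\le s_j(H^{-1})\le Ch^{-2}j^{-2/d}$. Moreover,*

$$\chi(A)+\|S\|+\|(P-\Delta)H^{-1/2}\|+\|(S+\Delta)H^{-1/2}\|\le C,\qquad\mu\nu^2\asymp1+\Gamma_2 .$$

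*Proof.* Write $A=H_a+hB$, where $H_a$ is the diffusion part, and put $|y|_0^2=y^*H_0y$. The explicit eigenvalues of $H_0$ show that the $j$th smallest is at least $4h^2j^{2/d}$, and that the smallest is $O(h^2)$. Thus

$$\|H_ay\|+\|By\|+h\|y\|\le C|y|_0 .$$

Together with coercivity and the inequality $s_j(A)\ge s_j(H)$, this gives the first group of assertions. It also gives

$$\chi(A)\le h\,\|H^{-1/2}\|_\omega\,\|BH^{-1/2}\|\le C\sum_jj^{-1-1/d}\le C .$$

The matrix $S$ has bounded entries and a bounded number of nonzeros in each row and column, so $\|S\|\le C$.

At a node with no boundary neighbor,

$$(Ky-\Delta y)_i=\sum_{j\sim i}\epsilon_{ij}a_{ij}(y_j-y_i)+O(h)\sum_{j\sim i}|y_j| .$$

At the other nodes there is an additional term $O(|y_i|)$, and there $y_i$ is itself a difference across an edge. Hence $\|(K-\Delta)y\|\le C|y|_0$. Since $\|Hy\|+\|Ay\|\le C|y|_0$, the bounds for $P-\Delta$ and $S+\Delta$ follow. The last assertion follows from the bound for $P-\Delta$ and from $\mu\nu^2\ge\Lambda$. □

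We also need a continuity statement that is uniform in the dimension.

**Lemma 4.2.** *Let $X_k$ and $E_k$ be square matrices of order $n_k$, with $s_j(X_k)\le Cj^{-2/d}$ and $\|E_k\|\to0$. Then the Hausdorff distance between $\operatorname{spec}(X_k)\cup\{0\}$ and $\operatorname{spec}(X_k+E_k)\cup\{0\}$ tends to zero.*

*Proof.* Extend the matrices by zero to $\ell^2$. For each $k$, use a basis obtained by orthonormalizing the left and right singular vectors of $X_k$ alternately. Then $X_k$ is within $Cj^{-2/d}$ of an operator of norm at most $C$ supported on the first $2j$ coordinates. So every subsequence of $(X_k)$ has a further subsequence that converges in norm to a compact operator $X$. The spectrum is continuous at every compact operator [15]. Along that subsequence both spectra therefore converge to $\operatorname{spec}(X)$. □

**Theorem 4.3.** *For every ordered partition and every $\alpha>0$,*

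$$N(\alpha)\le C\Big(\frac\alpha{h^2}+\frac{1+\Gamma_2}\alpha\Big).\tag{10}$$

*This bound remains valid if any skew-Hermitian matrix is added to $A$. For $A$ itself, the reverse inequality holds for all $\alpha$, with another constant, in each of the following cases:*

(i) *$\Gamma_2\ge C_2\log^2(1/h)$, for a suitable constant $C_2$;*

(ii) *the blocks are single nodes and $\Gamma_2$ is bounded, the constant then depending on the bound.*

*In both cases $\alpha_{\rm opt}\asymp h\sqrt{1+\Gamma_2}$ and $N_{\rm opt}\asymp h^{-1}\sqrt{1+\Gamma_2}$.*

*Proof.* Inequality (10) follows from (2) and Lemmas 2.1 and 4.1, and it involves only $H$. Case (i) is Corollary 2.6(a).

In case (ii), Lemma 4.1 gives $\|SH^{-1/2}\|\le C$. Write $\alpha=th$. For $t\ge1$, expanding the definition of $T$ gives

$$\|t^{-2}T-h^2A^{-1}\|\le C/t .$$

Lemma 2.4 and the bound $\operatorname{Re}A^{-1}\succeq\theta^{-2}H^{-1}$ give

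$$\rho(h^2A^{-1})\ge c.\tag{11}$$

By Lemma 4.2 there is a $t_0$, independent of $h$, such that $\rho(T)\ge ct^2/2$ for $t\ge t_0$. For these $t$, (5) gives $N(\alpha)\ge c\alpha/(2h^2)$. Corollary 3.2 gives $N(\alpha)\ge2d\gamma/\alpha$ for all $\alpha$. Since $\alpha/h^2\le t_0^2/\alpha$ when $t<t_0$, the reverse of (10) follows. □

HSS has $N_{\rm opt}=O(h^{-1})$ for every problem in this section. The next result shows how differently the triangular methods behave. "Natural" means TSS in lexicographic order.

**Corollary 4.4.** *The following orders hold, with constants depending on the fixed data of each case.*

| | Diffusion coefficient | Splitting | $\alpha_{\rm opt}$ | $N_{\rm opt}$ |
|---|---|---|---|---|
| 1 | Lipschitz | natural | $h$ | $h^{-1}$ |
| 2 | $1+\frac12h^s\sin(\pi x_1/h)$, $0<s<1$ | natural | $h^s$ | $h^{s-2}$ |
| 3 | $1$ for $x_1\le\frac12$, $a_1\in(1,2)$ for $x_1>\frac12$ | natural | $h^{1/2}$ | $h^{-3/2}$ |
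| 4 | $1$ | $m\ge2$ equal slabs, each of at least two layers | $(mh)^{1/2}$ | $m^{1/2}h^{-3/2}$ |
| 5 | independent $a_{ij}$ with a common atomless law | any blocks of at most $r$ nodes, in any order | $1$ | $h^{-2}$ |

*In case 3, TSS has $N_{\rm opt}\ge ch^{-3/2}$ in every ordering. Case 5 holds for fixed $r$, with probability tending to one, for all such ordered partitions simultaneously.*

*Proof.* By Theorem 4.3 it suffices to estimate $\Gamma_2$. We always have $\Gamma_2\le Ch^{-2}\max_i\delta_i^2$. For lower bounds we test with $u=\prod_k\sin\pi x_k$, for which $u^*H_0u\asymp h^2\|u\|^2$.

In the natural ordering, $\delta(x)=\sum_k[a(x+\frac h2e_k)-a(x-\frac h2e_k)]$. This is $O(h)$ in case 1, so $\Gamma_2=O(1)$. It is $\pm h^s$ in case 2, so $\Gamma_2\asymp h^{2s-2}$.

In case 3 there is one layer of nodes, within $h$ of $x_1=\frac12$, at which exactly one of the $2d$ weights differs from the others. Away from the boundary, $|\delta_i|\ge a_1-1$ on this layer in every ordering. Testing with $u$ gives $\Gamma_2\ge c/h$. In the natural ordering $\delta$ vanishes off the layer. The Cauchy–Schwarz inequality along grid lines gives $\sum_{\rm layer}|y_i|^2\le h^{-1}y^*H_0y$, so $\Gamma_2\le C/h$.

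In case 4, $|\delta_i|=1$ on the two layers next to each cut, away from the boundary, and $\delta_i=0$ elsewhere. Testing with $u$ gives $\Gamma_2\ge cm/h$. Let $w\asymp1/(mh)$ be the number of layers in a slab. Comparing each of its outer layers with all of its layers and averaging, we obtain

$$\sum_i\delta_i^2|y_i|^2\le\frac4w\|y\|^2+4w\,y^*H_0y\le C\,\frac mh\,y^*H_0y .$$

In case 5, call node $i$ *generic* if $|\sum_{j\sim i}\epsilon_ja_{ij}|\ge\eta$ for every nonzero $\epsilon\in\{0,\pm1\}^{2d}$. Since the law has no atoms, we can choose $\eta>0$ so that a node fails to be generic with probability at most $1/(2r+2)$. Pack $[\frac14,\frac34]^d$ with disjoint runs of $r+1$ consecutive nodes. Each run consists of generic nodes with probability at least $\frac12$, and these events have a bounded range of dependence. By Chebyshev's inequality, with probability tending to one, at least a quarter of the runs have this property. For any admissible partition, each such run meets two blocks and so contains a node with $|\delta_i|\ge\eta$. Testing with $u$ gives $\Gamma_1,\Gamma_2\ge ch^{-2}$. □

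When the imbalance is spread evenly, the optimal parameter has an exact limit. The matrix $A$ need not be Hermitian.

**Theorem 4.5.** *Suppose that, for some $\sigma>0$,*

$$\|H_0^{-1/2}(\Delta^2-\sigma^2I)H_0^{-1/2}\|=o(h^{-2})\qquad(h\to0).\tag{12}$$

*Let $\lambda_1$ be the least real part of an eigenvalue of $A$. Then $\lambda_1\asymp h^2$, and uniformly for $\alpha$ in compact subsets of $(0,\infty)$,*

$$1-\rho(M(\alpha))=\Big(\frac{2\alpha}{\alpha^2+\sigma^2}+o(1)\Big)\lambda_1 .$$

*Moreover, $\alpha_{\rm opt}\to\sigma$ and $1-\rho(M(\alpha_{\rm opt}))\sim\lambda_1/\sigma$.*

*For TSS, (12) holds in the following cases, in probability where randomness is present:*

- *$a=1$ in red-black order, with $\sigma=2d$;*
- *$a=1$ in a uniformly random order, with $\sigma^2=4d(d+1)/3$;*
- *independent, identically distributed, nonconstant $a_{ij}$ in natural order, with $\sigma^2=2d\operatorname{Var}(a_{ij})$.*

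*Proof.* By (11), $\mu\le\lambda_1\le1/\rho(A^{-1})\le Ch^2$. Let $\alpha$ range over a compact subset of $(0,\infty)$, and let $J$ be as in the proof of Lemma 2.2. The matrix $T_0$ is similar to

$$(I+J)^{-1}H^{-1/2}(\alpha^2I+S^*S)H^{-1/2}.$$

By Lemma 4.1, replacing $S^*S$ by $\Delta^2$ changes this matrix by $O(h^{-1})$ in norm. By (12), it therefore equals $(\alpha^2+\sigma^2)(I+J)^{-1}H^{-1}+o(h^{-2})$. Here $(I+J)^{-1}H^{-1}$ is similar to $A^{-1}$. Also $T=T_0+O(1)$. Two applications of Lemma 4.2 show that the spectra of

$$h^2T\qquad\text{and}\qquad(\alpha^2+\sigma^2)h^2A^{-1},$$

with zero adjoined, are at Hausdorff distance $o(1)$.

By (4), every eigenvalue $x$ of $T$ has $\operatorname{Re}x\ge\alpha^2/(\theta^2\Lambda)\ge c$. Also $|\operatorname{Im}x|\le\chi(A)\operatorname{Re}x+\|S\|$. Both spectra thus lie in a bounded part of a fixed sector $|\operatorname{Im}x|\le C\operatorname{Re}x$. On this set the function $g(x)=|x|^2/\operatorname{Re}x$, with $g(0)=0$, is uniformly continuous. It is homogeneous of degree one, and $g(1/\lambda)=1/\operatorname{Re}\lambda$. Hence, by (4),

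$$\frac{4\alpha}{1-\rho(M(\alpha))^2}=\max_{x\in\operatorname{spec}T}\frac{|x+\alpha|^2}{\operatorname{Re}x}=\max_{x\in\operatorname{spec}T}g(x)+O(1)=\frac{\alpha^2+\sigma^2}{\lambda_1}+o(h^{-2}).$$

This is the stated expansion. Condition (12) implies $\Gamma_2\asymp h^{-2}$, so $\alpha_{\rm opt}$ stays in a compact set by Theorem 4.3. Since $2\alpha/(\alpha^2+\sigma^2)$ has its unique maximum at $\sigma$, we get $\alpha_{\rm opt}\to\sigma$.

It remains to check the three cases. Generate the random ordering by independent uniform labels on the nodes. Then $\delta_i$ is uniform on $\{-2d,-2d+2,\dots,2d\}$ away from the boundary. In all three cases the $\delta_i^2$ are bounded, have a bounded range of dependence, and have mean $\sigma^2$ except next to the boundary.

The normalized sine eigenvectors of $H_0$ have entries bounded by $(2h)^{d/2}$. For any two of them, $u^*(\Delta^2-\sigma^2I)u'$ therefore has mean $O(h)$ and variance $O(h^d)$. On the orthogonal complement of the first $k$ eigenvectors, $H_0^{-1/2}$ has norm at most $Ck^{-1/d}/h$. Letting first $h\to0$ and then $k\to\infty$ proves (12). □

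For the two-dimensional Poisson matrix in random order, this gives $\alpha_{\rm opt}\to2\sqrt2$ and $1-\rho\sim\pi^2h^2/\sqrt2$. This is slower than the Gauss–Seidel iteration in natural order, for which $1-\rho\sim\pi^2h^2$.

In cases 3 and 4 of Corollary 4.4, one shift has to serve both balanced and unbalanced nodes. As in generalized SSOR [1], we may replace $\alpha I$ in (1) by a positive diagonal matrix $\Omega$. The result is the PSS iteration with parameter 1 for $\Omega^{-1/2}A\Omega^{-1/2}$, which has the same value of $\chi$.

**Theorem 4.6.** *The shift $\Omega=\operatorname{diag}(h+|\delta_i|)$ gives $N\le C(h^{-1}+\Gamma_1)$. Conversely, for every positive diagonal $\Omega$, at least $c\Gamma_1-Ch^{-1}$ steps are needed to halve every initial error in the norm $\|\Omega^{-1/2}(\Omega+S)\,\cdot\,\|$, in which the iteration contracts.*

*Proof.* For the first assertion, Lemma 4.1 gives

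$$y^*\Omega y+\|\Omega^{-1/2}Py\|^2\le h\|y\|^2+3\sum_i|\delta_i||y_i|^2+\frac2h\|(P-\Delta)y\|^2\le C(h^{-1}+\Gamma_1)\,y^*Hy .$$

Now apply Lemma 2.1 to the scaled matrix.

For arbitrary $\Omega$,

$$y^*\Omega y+\|\Omega^{-1/2}Sy\|^2\ge2\sum_i|y_i|\,|(Sy)_i|\ge2\sum_i|\delta_i||y_i|^2-Ch^{-1}y^*Hy .$$

The scaled problem therefore has $\beta\ge c\Gamma_1-Ch^{-1}$, and the second part of (5) applies. □

In cases 3 and 4 the nonzero $|\delta_i|$ are of order one, so $\Gamma_1\asymp\Gamma_2$. The local shift then gives $N=O(h^{-1})$ for the jump and $N=O(m/h)$ for $m$ slabs. In case 5, of order $h^{-2}$ steps remain necessary, in the sense of Theorem 4.6, for every ordering and every diagonal shift.

## 5. Comparison with the reported experiments

Example 5.1 of [3] has $d=2$, $a=1$, and upwind differences for the velocity $q\,e^{x+y}(x,y)$. For $q=1$, summation by parts gives $H\succeq H_0-2e^2h^2I$. Since $\lambda_{\min}(H_0)\sim2\pi^2h^2$ and $e<\pi$, the problem is coercive for small $h$. In the natural ordering, case 1 of Corollary 4.4 therefore shows that $\alpha_{\rm opt}/h$ and $hN_{\rm opt}$ stay between positive constants. The values below, calculated from the TSS entries of [3, Table 1], are consistent with this.

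| $1/h$ | 9 | 17 | 25 | 33 | 65 |
|---|---|---|---|---|---|
| $\alpha_{\exp}/h$ | 10.1 | 10.5 | 10.6 | 10.6 | 10.6 |
| $hN(\alpha_{\exp})$ | 0.69 | 0.77 | 0.80 | 0.82 | 0.84 |

The estimate for $\alpha$ suggested in [3, section 3] is the geometric mean of the extreme diagonal entries. It is of order one here, so by Theorem 4.3 it gives $N\asymp h^{-2}$ on this example. The parameter $\mu\nu$ gives the optimal order $h^{-1}$.

## 6. Concluding remarks

We have shown that the norm bound for the PSS iteration describes its true spectral radius, up to constants in the iteration count, when $\chi(A)$ is bounded and $\nu$ exceeds $\sqrt\kappa$ by a logarithmic factor. In that range the choice of parameter reduces to a Hermitian eigenvalue problem, and splittings can be compared through the single number $\nu$. Triangular splittings do not in general inherit the square-root rate of HSS. On grids, their rate is governed by the imbalance of the ordering.

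The results have several limits. The constant in Lemma 2.4 deteriorates rapidly with $\chi$, so the lower bounds say little about convection-dominated problems. For $\nu$ within a logarithmic factor of $\sqrt\kappa$ we have only Corollary 3.2 and case (ii) of Theorem 4.3, and we have not identified the limit of $\alpha_{\rm opt}/h$ for smooth coefficients. Finally, all results concern the stationary iteration with exact inner solves. They do not cover its use as a Krylov preconditioner.
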